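\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\un}{\mathrm{u}}
\newcommand{\cb}{\mathrm{cb}}
\newcommand{\res}{\mathrm{r}}
\newcommand{\unr}{\mathrm{unr}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Federated Causal Inference with Many Small Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference on average treatment effects and model parameters when $N$ records are held by $D$ heterogeneous sites, each of which may send one summary to a server. The federated MLE, IPW-MLE and AIPW estimators of Xiong et al.\ match their combined-data counterparts when $D$ is fixed. We attain the same asymptotic variance with many small sites, using one message of fixed length per site, for models with analytic scores such as linear, logit and Poisson models. If all model parameters are stable across sites, $D$ is unrestricted, provided that the average site size diverges. If some parameters are site-specific, it suffices that each site hold $C\log D$ records. This order is optimal: with at most $(\log D)/5$ records per site, no estimator of the average treatment effect is uniformly $\sqrt N$-consistent, even with access to all records. Our estimators are doubly robust and come with consistent variance estimators.
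\end{abstract}

\section{Introduction}\label{sec:intro}

Evidence about a treatment is often scattered over a large number of clinics or practices, none of which sees many patients. The sites differ in whom they treat and in how their patients fare, and they usually cannot release individual records. Because every exchange of summaries may require its own approval, one would like to hear from each site once and still do as well as if the records had been combined.

\citet{xiong} show that this is possible for the maximum likelihood estimator (MLE), its inverse propensity-weighted version (IPW-MLE), and the augmented inverse propensity weighted (AIPW) estimator. Their Theorems 1--3 require a fixed number $D$ of sites, each holding a nonvanishing share of the $N$ records, and they leave the case of many small sites open. The obstacle is bias. A fit to $n$ records typically has bias of order $1/n$, which survives averaging and is as large as the standard error once $D$ is of order $n$. With site-specific parameters, even the combined-data estimator fails at that point \citep{neyman}.

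In this paper, we propose two estimators for this regime. The \emph{restricted} estimator is for models whose parameters are all shared. Each site supplements its local fit and Hessian with one randomly chosen Chebyshev coefficient of its Taylor remainder, from which the server reconstructs the combined-data estimating equations without bias. The \emph{unrestricted} estimator allows site-specific parameters. It keeps Hessian weighting, but each site first passes its summary, including the weights, through a jackknife whose order grows with $D$.

We make three contributions. First, for stable models, the restricted estimator is within $O_p(\sqrt D/N)$ of the combined-data estimator whenever $N/D\to\infty$, however slowly (Theorem~\ref{thm:res}). Longer messages also cover sites of bounded size and arbitrarily unstable models. Second, with site-specific parameters, the unrestricted estimator has the limiting distribution known for fixed $D$ as soon as every site has $C_0\log(2D)$ records (Theorem~\ref{thm:unr}). Third, we show that this logarithmic requirement is necessary up to the constant (Theorem~\ref{thm:lower}). Both estimators, with their variance estimators, use a single upload. In particular, no federated propensity model is sent back to the sites, as it is in the IPW-MLE procedure of \citet{xiong}. Table~\ref{tab:compare} summarizes the admissible numbers of sites.

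\begin{table}[ht]
\centering\small
\caption{Number of Sites Allowed with $n\to\infty$ Records per Site and Fixed-Length Messages}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Stable model & Site-specific parameters\\
\midrule
\citet{xiong} & $D$ fixed & $D$ fixed\\
\citet{gu} & $D=o(n^2)$ & $D=o(n^2)$\\
This paper & any $D$ & $D\le\frac12\exp(n/C_0)$\\
Impossible in general (this paper) & --- & $D\ge\exp(5n)$\\
\bottomrule
\end{tabular}
\end{table}

These gains require more regularity than the earlier results in the table. We assume that scores are analytic in the parameter and have sub-exponential envelopes. This holds for linear, logit and Poisson outcome models with logit propensity scores, bounded covariates and sub-exponential outcomes. Proposition~\ref{prop:analytic} shows that no finite order of smoothness would permit exponentially many sites with site-specific parameters.

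Our work connects to several lines of research. Federated causal inference has been developed for target populations by \citet{han} and for linear outcome models by \citet{khellaf}. In one-shot distributed estimation, first-order bias corrections extend the range of $D$ from about $n$ to about $n^2$ \citep{zdw,gu}. Recent single-round methods transmit further derivatives \citep{montagnani,zhang26}; any fixed order leaves a truncation error that is polynomial in $1/n$. Deterministic polynomial summaries of the likelihood \citep{huggins} need a degree that grows with $N$ to reach accuracy $N^{-1/2}$. The closest precedent for our restricted estimator is \citet{saleh}, in which each machine reports a randomly chosen piece of its gradient function. They allow any $D$ and assume only Lipschitz gradients, and they prove that short messages then cannot attain the combined-data rate in dimension three or more. Removing truncation bias by randomization is a standard device in simulation \citep{rhee}.

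The unrestricted estimator is closest to work on bias reduction. Its weights are those of the generalized jackknife of \citet{schucany}, analyzed at fixed order by \citet{jiao} and \citet{kolt}. Corrections of any fixed order for panel data are given by \citet{dhaene} and \citet{bonhomme}. \citet{chang} debias smooth functionals of a Banach-space mean to logarithmically growing order, using a sample split and explicit correction terms. Our proof shares with these papers on functional estimation the use of a Taylor expansion in a Banach space. \citet{beyhum} obtain exponentially small bias and asymptotic normality for average effects in panel models by approximately inverting an operator determined by the likelihood. Our construction needs no correctly specified likelihood, which matters for double robustness, and it recovers the fixed-$D$ variance jointly for shared parameters and treatment effects. The lower bound uses the moment-matching method of \citet{lepski}.

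\section{Model, Assumptions, and Preliminaries}\label{sec:model}

This section writes MLE, IPW-MLE and AIPW in a common form. It then defines the target parameters, the combined-data benchmark, and the conditions that determine which federated estimator applies.

\subsection{Model Setup}\label{sec:setup}

Site $k\in\{1,\dots,D\}$ holds $n_k$ i.i.d.\ records $Z_i^{(k)}=(X_i^{(k)},W_i^{(k)},Y_i^{(k)})$, consisting of covariates, a binary treatment and an outcome. Sites are independent, and their distributions may differ. Let $N=\sum_kn_k$ and $p_k=n_k/N$. Limits are taken as $N\to\infty$. The number of sites, their sizes and their distributions may all change with $N$.

Site $k$ has a parameter $\theta\in\Theta_k\subset\mathbb R^{d_k}$, an estimating function $\psi_k(z,\theta)\in\mathbb R^{d_k}$, and an effect score $\phi_k(z,\theta)$, which may be a vector of a length common to all sites. We write $f_k=(\psi_k,\phi_k)$ and
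\[
\bar f_k(\theta)=(\Psi_k(\theta),\Phi_k(\theta))=\E f_k(Z_1^{(k)},\theta),\qquad
\hat f_k(\theta)=(\hat\Psi_k(\theta),\hat\Phi_k(\theta))=\frac1{n_k}\sum_{i}f_k(Z_i^{(k)},\theta).
\]

In the leading examples, $\theta=(\gamma,\beta)$ collects the parameters of a propensity model $e=e(x,\gamma)$ and of an outcome model with conditional means $\mu_w=\mu_w(x,\beta)$. The function $\psi_k$ stacks the two likelihood scores. For MLE nothing more is needed. For IPW-MLE, the outcome score is multiplied by the weight $\varpi=w/e+(1-w)/(1-e)$, and $\phi_k=\mu_1-\mu_0$. For AIPW,
\[
\phi_k=\mu_1-\mu_0+\frac we(y-\mu_1)-\frac{1-w}{1-e}(y-\mu_0).
\]
Effects on the treated are covered in Appendix~\ref{app:examples}.

\subsection{Target Parameters}

Partition $\theta=(\theta_\s,\theta_\un)$ into shared and site-specific coordinates, either of which may be absent, and partition $\psi_k$ in the same way. The population values $\theta_k=(\theta^*_\s,\theta_{k,\un})$ solve
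\begin{equation}\label{eq:pop}
\sum_kp_k\Psi_{k,\s}(\theta_k)=0,\qquad \Psi_{k,\un}(\theta_k)=0\quad(k=1,\dots,D).
\end{equation}
Our target is
\[
\vartheta=(\theta_\s^*,\tau),\qquad \tau=\sum_kp_k\tau_k,\qquad\tau_k=\Phi_k(\theta_k).
\]
None of our results assumes that the models are correct. Under unconfoundedness and overlap, the AIPW value $\tau_k$ is the average treatment effect (ATE) at site $k$ if either model is correct at $\theta_k$ \citep{robins}. If this holds at every site, then $\tau$ is the ATE of the combined population. The correct model need not be the same one at all sites. \citet{wooldridge} gives the corresponding property of IPW-MLE.

\subsection{The Combined-Data Benchmark}\label{sec:benchmark}

The combined-data estimator $\hat\vartheta^\cb$ solves the sample version of \eqref{eq:pop} and averages the fitted effect scores. Let $A_k=-\partial\Psi_k(\theta_k)$ and $G_k=\partial\Phi_k(\theta_k)$, where $\partial$ denotes the Jacobian in $\theta$. Dropping $k$ on the right-hand sides, define
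\begin{equation}\label{eq:JK}
J_k=A_{\s\s}-A_{\s\un}A_{\un\un}^{-1}A_{\un\s},\qquad
K_k=G_\s-G_\un A_{\un\un}^{-1}A_{\un\s},\qquad
M_k=\begin{pmatrix}J&0\\-K&I\end{pmatrix}.
\end{equation}
Let $\chi_k(z)$ be the vector
\begin{equation}\label{eq:chi}
\begin{pmatrix}\psi_\s(z,\theta_k)-A_{\s\un}A_{\un\un}^{-1}\psi_\un(z,\theta_k)\\
\phi(z,\theta_k)+G_\un A_{\un\un}^{-1}\psi_\un(z,\theta_k)\end{pmatrix}
\end{equation}
minus its mean at site $k$, and let $\Omega_k$ be its covariance matrix. Put
\[
M=\sum_kp_kM_k,\qquad\Omega=\sum_kp_k\Omega_k,\qquad V=M^{-1}\Omega M^{-\top},\qquad
\bar\chi=\frac1N\sum_{k,i}\chi_k(Z_i^{(k)}).
\]
For fixed $D$, linearizing the sample equations and eliminating the site-specific coordinates gives $\hat\vartheta^\cb-\vartheta=M^{-1}\bar\chi+o_p(N^{-1/2})$. Thus $V$ is the usual sandwich variance, and it includes the effect of estimating the propensity model. For AIPW with both models correct, $G_k=0$ and the ATE entry of $V$ is $\sum_kp_k\mathrm{Var}\,\phi_k(Z_1^{(k)},\theta_k)$, as in Theorem 3 of \citet{xiong}.

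We say that an estimator $\hat\vartheta$ \emph{attains the benchmark} if
\begin{equation}\label{eq:benchmark}
\hat\vartheta-\vartheta=M^{-1}\bar\chi+o_p(N^{-1/2}).
\end{equation}
We say that $(\hat\vartheta,\hat V)$ \emph{gives valid inference} if $\hat V-V=o_p(1)$ and
\[
\sqrt N\,(\Lambda\hat V\Lambda^\top)^{-1/2}\Lambda(\hat\vartheta-\vartheta)\xrightarrow{d}\mathcal N(0,I)
\]
for every fixed matrix $\Lambda$ for which the eigenvalues of $\Lambda V\Lambda^\top$ stay away from zero.

\subsection{Model Conditions for Federation}

Two conditions distinguish the cases we treat. In both, $\kappa>0$ is a constant.

\begin{condition}[Fully Shared Model]\label{cond:shared}
There are no site-specific coordinates, and every $\Theta_k$ is the same cube $\Theta=[-1,1]^{d}$. With $\theta^*=\theta_\s^*$ and $\Psi=\sum_kp_k\Psi_k$, we have $\norm{\Psi(\theta)}\ge\kappa\norm{\theta-\theta^*}$ on $\Theta$.
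\end{condition}

\begin{condition}[Stable Shared Parameters]\label{cond:stable}
For every $k$, $\Psi_k(\theta_k)=0$ and $\norm{\Psi_k(\theta)}\ge\kappa\norm{\theta-\theta_k}$ on $\Theta_k$.
\end{condition}

The cube in Condition~\ref{cond:shared} is a normalization of any fixed box. Condition~\ref{cond:stable} says that each site identifies its own parameter and that the shared coordinates agree across sites, which is also what Hessian weighting relies on. Both conditions allow the covariate distributions and the effects $\tau_k$ to differ.

\section{Federated Estimators}\label{sec:estimators}

We begin with the restricted estimator and then turn to site-specific parameters. The \emph{local fit} on a set of records from site $k$ is a measurably chosen minimizer over $\Theta_k$ of the norm of their average $\psi_k$. It exists even when the local equations have no solution.

\subsection{Restricted Federated Estimator (Condition~\ref{cond:shared} Holds)}\label{sec:res}

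Let $\hat\Omega_k(\theta)$ be the sample covariance matrix of the vectors $f_k(Z_i^{(k)},\theta)$, with divisor $n_k-1$, or zero if $n_k=1$. The server would like to know the function $H_k=(\hat f_k,\hat\Omega_k)$. Let $c_k$ be the local fit on all records of site $k$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
H_k(\theta)=H_k(c_k)+\partial H_k(c_k)(\theta-c_k)+\sum_{a,b}(\theta-c_k)_a(\theta-c_k)_b\,Q_{k,ab}(\theta),
\end{equation}
where $Q_{k,ab}(\theta)=\int_0^1(1-t)\,\partial_a\partial_bH_k(c_k+t(\theta-c_k))\,dt$. Expand the array $Q_k$ as $\sum_\alpha Q_k[\alpha]T_\alpha$. Here $\alpha\in\{0,1,\dots\}^d$, $|\alpha|=\sum_j\alpha_j$, and $T_\alpha(\theta)=\prod_j\cos(\alpha_j\arccos\theta_j)$ is a product of Chebyshev polynomials.

Fix an integer $L\ge0$; the main case is $L=0$. Independently of everything else, site $k$ draws an index $\alpha^{(k)}$ from the probability distribution
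\[
\pi(\alpha)=\prod_{j=1}^d\frac1{(\alpha_j+1)(\alpha_j+2)}.
\]
It sends $n_k$, $c_k$, $H_k(c_k)$, $\partial H_k(c_k)$, $\alpha^{(k)}$, $Q_k[\alpha^{(k)}]$, and the coefficients $Q_k[\alpha]$ with $|\alpha|<L$. For fixed dimension, these are $O(1+L^d)$ numbers.

The server defines $\tilde H_k$ by \eqref{eq:taylor} with $Q_k$ replaced by
\begin{equation}\label{eq:sketch}
\tilde Q_k=\sum_{|\alpha|<L}Q_k[\alpha]T_\alpha+\mathbf 1\{|\alpha^{(k)}|\ge L\}\frac{Q_k[\alpha^{(k)}]}{\pi(\alpha^{(k)})}T_{\alpha^{(k)}},
\end{equation}
and forms $(\tilde\Psi,\tilde\Phi,\tilde\Omega)=\sum_kp_k\tilde H_k$. Because $\tilde\Psi$ may have spurious roots far from the local fits, the server first computes a pilot $\check\theta$ that minimizes $\norm{\tilde\Psi(\theta)}+\lambda(\theta)$ over $\Theta$, where
\[
\lambda(\theta)=\frac1{1+L}\Big(\sum_kp_k\norm{\theta-c_k}^2\Big)^{1/2}.
\]
Let $\hat\theta^\res$ be a root of $\tilde\Psi$ in $\Theta$ nearest to $\check\theta$, or $\check\theta$ itself if there is no root. The point and variance estimators are
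\[
\hat\vartheta^\res=(\hat\theta^\res,\tilde\Phi(\hat\theta^\res)),\qquad
\hat V^\res=\tilde M^{-1}\tilde\Omega(\hat\theta^\res)\tilde M^{-\top},\qquad
\tilde M=\begin{pmatrix}-\partial\tilde\Psi(\hat\theta^\res)&0\\-\partial\tilde\Phi(\hat\theta^\res)&I\end{pmatrix}.
\]
If every $c_k$ solves its local equations, then setting $\tilde Q_k=0$ gives back Hessian weighting.

\subsection{Unrestricted Federated Estimator (Condition~\ref{cond:stable} Holds)}\label{sec:unr}

Let $\vartheta_k=(\theta_\s^*,\tau_k)$ and $v_k=M_k\vartheta_k$. Site $k$ estimates the summary $t_k=(J_k,K_k,v_k)$. For a subset $S$ of its records, let $t_k(S)$ be the plug-in estimate, computed from the local fit on $S$ and from sample averages over $S$ at that fit. We set $t_k(S)=0$ if the estimate of $A_{\un\un}$ is singular, and we clip every entry to $[-n_k,n_k]$.

For an integer $1\le q\le n_k/2$, define subsample sizes and weights by
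\begin{equation}\label{eq:weights}
m_l=n_k-l\Big\lfloor\frac{n_k}{2q}\Big\rfloor,\qquad
\omega_l=\prod_{j\ne l}\frac{m_l}{m_l-m_j},\qquad l,j\in\{0,\dots,q-1\}.
\end{equation}
These weights extrapolate a polynomial in $1/m$ to $1/m=0$. Site $k$ takes $q=q_k=\lceil\log(n_kD)\rceil$ and computes
\begin{equation}\label{eq:jack}
\hat t_k=(\hat J_k,\hat K_k,\hat v_k)=\sum_{l=0}^{q-1}\omega_l\binom{n_k}{m_l}^{-1}\sum_{|S|=m_l}t_k(S).
\end{equation}
It also computes the sample covariance $\hat\Omega_k$ of \eqref{eq:chi}, using full-sample plug-in estimates and the same rules for singularity and clipping. It sends $(n_k,\hat t_k,\hat\Omega_k)$.

The server assembles $\hat M_k$ from $\hat J_k$ and $\hat K_k$ as in \eqref{eq:JK}. With $\hat M=\sum_kp_k\hat M_k$, it reports
\[
\hat\vartheta^\unr=\hat M^{-1}\sum_kp_k\hat v_k,\qquad
\hat V^\unr=\hat M^{-1}\Big(\sum_kp_k\hat\Omega_k\Big)\hat M^{-\top}.
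\]
The procedure involves no unknown constants. When nothing is shared, it is the sample-size-weighted average of the jackknifed local effects.

\section{Asymptotic Results}\label{sec:results}

This section shows that both estimators attain the benchmark and then gives the lower bounds. The regularity conditions are collected in Assumption~\ref{ass:reg} of Appendix~\ref{app:reg}, and the proofs are in Appendix~\ref{app:proofs}. Constants depend only on the constants $d,r,\sigma,\kappa$ of that assumption.

\subsection{Restricted Federated Estimator}

Let $h_k=(\E\norm{c_k-\theta^*}^8)^{1/8}$ measure how far the local fit is from the common target.

\begin{theorem}[Fully Shared Models]\label{thm:res}
Suppose Assumption~\ref{ass:reg} and Condition~\ref{cond:shared} hold. There is a constant $\rho>1$ such that, if $(1+L)^{-2}\sum_kp_kh_k^2\to0$, then
\begin{equation}\label{eq:resrate}
\norm{\hat\vartheta^\res-\hat\vartheta^\cb}=O_p\bigg(\rho^{-L}\Big\{\frac1N+\Big(\sum_kp_k^2h_k^4\Big)^{1/2}\Big\}\bigg).
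\end{equation}
In particular, $\hat\vartheta^\res$ attains the benchmark in each of the following cases:
\begin{enumerate}
\item[(a)] Condition~\ref{cond:stable} holds, $L=0$, and $N/D\to\infty$. Then \eqref{eq:resrate} is $O_p(\sqrt D/N)$.
\item[(b)] Condition~\ref{cond:stable} holds and $L\to\infty$ at any rate.
\item[(c)] $L\to\infty$ and $\rho^L\ge\max_kn_k$.
\end{enumerate}
In each case, $(\hat\vartheta^\res,\hat V^\res)$ gives valid inference if $n_k\ge2$ for all $k$.
\end{theorem}

Case (a) uses messages of fixed length and asks for no balance between sites. The remainders discarded by Hessian weighting contribute about $1/N$ per site and can add up to $D/N$. Randomization centers these errors, so that they add up only to $\sqrt D/N$. Case (b) allows sites of bounded size. Case (c) drops stability and local identification altogether, with a degree $L$ of order $\log\max_kn_k$ when the largest site grows. It applies, for example, when a misspecified model meets covariate shift, so that the local fits have different limits.

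\subsection{Unrestricted Federated Estimator}

We start with an expansion at a single site. The absolute values of the weights in \eqref{eq:weights} have a sum that grows exponentially in $q$. The lemma shows that this does not affect the first-order variance.

\begin{lemma}[Jackknife of Growing Order]\label{lem:jack}
Suppose Assumption~\ref{ass:reg} and Condition~\ref{cond:stable} hold. There are constants $C$ and $C_1\ge1$ such that, for every $k$ and every $1\le q\le n_k/(4C_1)$, the statistic \eqref{eq:jack} satisfies
\[
\hat t_k=t_k+\frac1{n_k}\sum_{i}\iota_k(Z_i^{(k)})+u_k+\varepsilon_k.
\]
Here $\iota_k$ is the influence function of the plug-in estimate, which has mean zero and second moment at most $C$. The terms $u_k$ and $\varepsilon_k$ depend only on the records of site $k$, and
\[
\E u_k=0,\qquad\norm{u_k}_{L^2}\le\frac C{n_k},\qquad\norm{\varepsilon_k}_{L^2}\le Cn_k\Big(\frac{C_1q}{n_k}\Big)^{q/2}.
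\]
\end{lemma}

Only $\varepsilon_k$ carries bias. When $q$ is a small multiple of $n_k$, it is exponentially small in $n_k$.

\begin{theorem}[Site-Specific Parameters]\label{thm:unr}
Suppose Assumption~\ref{ass:reg} and Condition~\ref{cond:stable} hold. There is a constant $C_0$ such that, if
\begin{equation}\label{eq:logD}
\min_kn_k\ge C_0\log(2D),
\end{equation}
then $D/N\to0$ and
\[
\hat\vartheta^\unr-\vartheta=M^{-1}\bar\chi+O_p\big(\sqrt D/N\big),\qquad
\hat V^\unr-V=O_p\big(\sqrt{D/N}\big).
\]
Hence $\hat\vartheta^\unr$ attains the benchmark, and $(\hat\vartheta^\unr,\hat V^\unr)$ gives valid inference.
\end{theorem}

Condition \eqref{eq:logD} includes the sampling regime of \citet{xiong}, and it also allows $D$ to be exponential in the smallest site size. Over much of this range the combined-data estimator itself misses the benchmark. For instance, with a shared variance and site-specific means, its bias is of order $D/N$. The federated estimator then improves on simply pooling the records.

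\begin{remark}[Computation]\label{rem:mc}
Each average over subsets in \eqref{eq:jack} can be replaced by an average over $\lceil(8\ee)^{2q_k}n_k^4\rceil$ independent uniformly drawn subsets. By clipping and \eqref{eq:wsum} below, the added error has conditional mean zero and entries of $L^2$ norm at most $1/n_k$. It can be absorbed into $u_k$, so Theorem~\ref{thm:unr} holds with a number of local fits that is polynomial in $n_kD$. The exponent in this crude bound is large.
\end{remark}

\subsection{Lower Bounds}

Consider $D$ sites with $n$ records each and no covariates. At site $k$, the treatment and the potential outcomes are independent, with
\begin{equation}\label{eq:hard}
W\sim\mathrm{Bernoulli}(e_k),\qquad Y(1)\sim\mathrm{Bernoulli}\Big(\frac1{4e_k}\Big),\qquad Y(0)\sim\mathrm{Bernoulli}\Big(\frac12\Big),
\end{equation}
where $e_k\in[1/3,2/3]$ is unknown and $Y=Y(W)$. Unconfoundedness and overlap hold, and logit models with site-specific coefficients are correct. By Appendix~\ref{app:examples}, Assumption~\ref{ass:reg} and Condition~\ref{cond:stable} hold with fixed constants.

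\begin{theorem}[Logarithmic Site Sizes Are Necessary]\label{thm:lower}
In model \eqref{eq:hard}, every estimator $\hat\tau$ of the ATE based on all individual records satisfies
\[
\sup_{e_1,\dots,e_D}\pr\Big(|\hat\tau-\tau|\ge\frac3{64}\,8^{-n}\Big)\ge\frac12-\frac{16\cdot64^n}{D}.
\]
In particular, if $D\to\infty$ and $n\le(\log D)/5$, then no estimator is uniformly $\sqrt N$-consistent.
\end{theorem}

Theorems~\ref{thm:unr} and \ref{thm:lower} identify $\log D$ as the order of the site size needed for $\sqrt N$ inference on the ATE with site-specific models. Further communication cannot lower this order. By Theorem~\ref{thm:res}, fully shared models have no such threshold.

Our last result explains the smoothness assumption. It concerns binary records with $\psi(z,\theta)=z-\theta$ and $\phi(z,\theta)=g(\theta)$.

\begin{proposition}[Analyticity Is Necessary]\label{prop:analytic}
Let $g$ be continuous on $[1/3,2/3]$ and let $c>0$. Suppose that each of $D=\lceil\ee^{cn}\rceil$ sites holds $n$ independent $\mathrm{Bernoulli}(\theta_k)$ records, with $\theta_k\in[1/3,2/3]$. If $D^{-1}\sum_kg(\theta_k)$ has a uniformly $\sqrt N$-consistent estimator as $n\to\infty$, then $g$ extends holomorphically to a neighborhood of $[1/3,2/3]$.
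\end{proposition}

\section{Conclusion}

This paper extends federated MLE, IPW-MLE and AIPW from a fixed number of large sites to many small ones, with one fixed-length message per site and no increase in asymptotic variance. Stable models need only a diverging average site size. Site-specific models need sites of size $C_0\log(2D)$, and this order is optimal for the ATE.

Several questions remain. We have not determined the best constant in the threshold, and our lower bound does not address shared parameters on their own. The results are for fixed dimension and for scores that are sums over records, which excludes the Cox partial likelihood. We have not studied finite-sample performance. Finally, a summary from a very small site can reveal much about its records, so formal privacy guarantees would be a useful addition.

\appendix

\section{Supplementary Details}

\subsection{Regularity Conditions}\label{app:reg}

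Let $U_k$ and $U_k'$ be the sets of points of $\mathbb C^{d_k}$ at Euclidean distance less than $r$ and less than $r/2$ from $\Theta_k$.

\begin{assumption}[Regularity of the Scores]\label{ass:reg}
There are positive constants $d,r,\sigma,\kappa$, independent of $k$ and $N$, such that:
\begin{enumerate}
\item The dimensions of $\theta$ and $\phi_k$ are at most $d$. The set $\Theta_k$ is compact, lies in the ball of radius $\sigma$ about zero, and contains the real ball of radius $r$ about $\theta_k$.
\item The function $f_k$ is jointly measurable, and $f_k(z,\cdot)$ extends holomorphically to $U_k$. On $U_k$ we have $\norm{f_k(z,\cdot)}\le F_k(z)$, where $\E\exp\{F_k(Z_1^{(k)})/\sigma\}\le2$.
\item The inverses of $A_{k,\un\un}$ and of $\sum_kp_kJ_k$ exist and have norm at most $1/\kappa$, whenever these blocks are present.
\end{enumerate}
\end{assumption}

\subsection{Verification for Generalized Linear Models}\label{app:examples}

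Take a logit propensity model and a linear, logit or Poisson outcome model with inverse link $\mu$ and regressors $\tilde x=\tilde x(x,w)$. Then
\[
\psi_k=\big(x\{w-e(x,\gamma)\},\ \varpi\,\tilde x\{y-\mu(\tilde x^\top\beta)\}\big),
\]
with $\varpi=1$ for MLE and AIPW. Suppose that, uniformly in $k$, the regressors are bounded, their second-moment matrices are bounded below, and $Y$ is sub-exponential. Suppose also that $\Theta_k$ is a box satisfying part 1 of Assumption~\ref{ass:reg}.

For small $r$, every linear predictor $\eta$ is bounded on $U_k$ and has $|\mathrm{Im}\,\eta|\le1$. Hence $|1+\ee^{\pm\eta}|\ge1$. The means, the propensity score and the weights are therefore bounded and holomorphic, and part 2 holds with $F_k=C(1+|y|)$.

On $\Theta_k$, the matrix $-\partial\Psi_k$ is bounded and block lower triangular in $(\gamma,\beta)$. Its diagonal blocks are symmetric and uniformly positive definite. Principal submatrices, Schur complements and averages inherit these properties, which gives part 3. If $\theta_k=(\gamma_k,\beta_k)$ is a root of $\Psi_k$, the same structure gives
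\[
\norm{\Psi_{k,\gamma}(\theta)}\ge c\norm{\gamma-\gamma_k},\qquad
\norm{\Psi_{k,\beta}(\theta)}\ge c\norm{\beta-\beta_k}-C\norm{\gamma-\gamma_k}.
\]
These imply the inequality in Condition~\ref{cond:stable}. Applying the argument to $\Psi$ gives the inequality in Condition~\ref{cond:shared}.

The verification is unchanged for the weight $\varpi=w+(1-w)e/(1-e)$ used for effects on the treated (ATT). To estimate the $p_k$-weighted average of the site-level ATTs, add a site-specific coordinate $\zeta$, bounded away from zero, with estimating function $w-\zeta$. Then take $\phi_k=\zeta^{-1}\{w-(1-w)e/(1-e)\}(y-\mu_0)$.

\section{Proofs}\label{app:proofs}

The constant $C$ may change from line to line. Let $\mathbb B_k$ be the complex Banach space of vector functions $x=(x_\psi,x_\phi)$ that are continuous on the closure of $U_k'$ and holomorphic inside, with the supremum norm $\norm\cdot_*$. It is separable. The random elements
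\[
\xi_i^{(k)}=f_k(Z_i^{(k)},\cdot)-\bar f_k
\]
of $\mathbb B_k$ are independent and have mean zero.

By Assumption~\ref{ass:reg} and Cauchy's estimates, $M_k$, $M^{-1}$ and the third moments of $\chi_k$ are uniformly bounded. Lyapunov's central limit theorem and Slutsky's theorem therefore show that \eqref{eq:benchmark} and $\hat V-V=o_p(1)$ together imply valid inference.

We use two standard facts about holomorphic maps on a complex Banach space \citep{mujica}. First, uniform limits of such maps are holomorphic. Second, if a scalar function $\Gamma$ is holomorphic and bounded by $b$ on $\{\norm x_*<R\}$, then $\Gamma(x)=\sum_{j\ge0}\Gamma_j(x,\dots,x)$ on that ball, where $\Gamma_j$ is symmetric and $j$-linear, and
\begin{equation}\label{eq:cauchy}
|\Gamma_j(x,\dots,x)|\le b\Big(\frac{\norm x_*}R\Big)^j,\qquad
|\Gamma_j(x_1,\dots,x_j)|\le b\Big(\frac\ee R\Big)^j\prod_{i=1}^j\norm{x_i}_*.
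\end{equation}
These are Cauchy's inequality and the polarization inequality.

\subsection{Two Preliminary Lemmas}

\begin{lemma}\label{lem:moment}
Let $\bar\xi$ be the average of $m$ distinct elements $\xi_i^{(k)}$, taken from one site or, under Condition~\ref{cond:shared}, from any sites. For all $p\ge2$,
\[
(\E\norm{\bar\xi}_*^p)^{1/p}\le C\big(\sqrt{p/m}+p/m\big).
\]
\end{lemma}

\begin{proof}
Fix $\theta\in U_k$. The real and imaginary parts of each coordinate of $\bar\xi(\theta)$ are averages of independent centered variables with bounded sub-exponential norms. By Bernstein's inequality \citep[Theorem 2.8.1]{vershynin}, each exceeds $t$ in absolute value with probability at most $2\exp\{-cm\min(t^2,t)\}$. Integration gives the stated bound for $\norm{\bar\xi(\theta)}$.

The mean value property on balls of radius $r/2$ and Jensen's inequality give
\[
\norm{\bar\xi}_*^p\le C\int_{U_k}\norm{\bar\xi(\theta)}^p\,d\theta,
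\]
with $C$ independent of $p$. Take expectations and use that $U_k$ has bounded volume.
\end{proof}

\begin{lemma}\label{lem:holo}
Let $(\Psi^\circ,\Phi^\circ,\theta^\circ)$ be $(\Psi_k,\Phi_k,\theta_k)$ under Condition~\ref{cond:stable}, or $(\Psi,\sum_kp_k\Phi_k,\theta^*)$ under Condition~\ref{cond:shared}. There are a constant $R>0$ and a holomorphic map $\theta(x)$ on $\{\norm x_*<R\}$ such that $\theta(0)=\theta^\circ$, $(\Psi^\circ+x_\psi)(\theta(x))=0$, and the following hold.
\begin{enumerate}
\item[(i)] If $x$ is real on $\Theta_k$, then $\theta(x)$ is the unique minimizer of $\norm{\Psi^\circ+x_\psi}$ over $\Theta_k$.
\item[(ii)] Let $\tau(x)$, $A(x)$ and $G(x)$ be the values at $\theta(x)$ of $\Phi^\circ+x_\phi$, $-\partial(\Psi^\circ+x_\psi)$ and $\partial(\Phi^\circ+x_\phi)$. These maps, together with $\theta(x)$ and $A_{\un\un}(x)^{-1}$, are holomorphic, bounded by $C$, and within $C\norm x_*$ of their values at zero.
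\item[(iii)] The derivatives at zero are
\[
\theta'(0)x=A(0)^{-1}x_\psi(\theta^\circ),\qquad\tau'(0)x=x_\phi(\theta^\circ)+G(0)\,\theta'(0)x.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=-\partial\Psi^\circ(\theta^\circ)$. Letting $\theta\to\theta^\circ$ in the identification inequality gives $\norm{A^{-1}}\le1/\kappa$. On the closed complex ball of radius $\delta\le r/4$ about $\theta^\circ$, consider the map
\[
\theta\mapsto\theta+A^{-1}(\Psi^\circ+x_\psi)(\theta).
\]
By Cauchy's estimates, its derivative has norm at most $C(\delta+R)$. It moves the center by at most $\norm x_*/\kappa$. Choose $\delta$ and then $R$ so that $C(\delta+R)\le1/2$ and $R/\kappa\le\delta/2$. The map is then a $1/2$-contraction of the ball into itself. Its unique fixed point $\theta(x)$ satisfies $\norm{\theta(x)-\theta^\circ}\le2\norm x_*/\kappa$. The iterates started at $\theta^\circ$ are holomorphic in $x$ and converge uniformly, so $\theta(x)$ is holomorphic.

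If $x$ is real on $\Theta_k$, the iterates are real, so $\theta(x)$ is a root in $\Theta_k$. Every minimizer in (i) is therefore a root. Any root $\theta\in\Theta_k$ satisfies $\kappa\norm{\theta-\theta^\circ}\le\norm{\Psi^\circ(\theta)}\le\norm x_*$. It thus lies in the ball and equals $\theta(x)$, which proves (i).

Part (ii) follows by composition and Cauchy's estimates, after decreasing $R$ so that $\norm{A(x)-A(0)}\le\kappa/2$. Differentiating the defining equations at $x=0$ gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:res}}

\emph{Step 1: the reconstruction error.} Put
\[
B_k=1+\frac1{n_k}\sum_iF_k(Z_i^{(k)})^2,\qquad B=\Big(\sum_kp_kB_k^2\Big)^{1/2}.
\]
Jensen's inequality gives $\E B_k^4\le C$, so $B=O_p(1)$. The function $H_k$ is holomorphic and bounded by $CB_k$ on $U_k$, where the sample covariance is extended using transposes without conjugation. Since $U_k'$ is convex and contains $c_k$, Cauchy's estimates show that $Q_k$ is holomorphic and bounded by $CB_k$ on $U_k'$.

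A function that is holomorphic and bounded by $b$ inside the Bernstein ellipse with parameter $\rho_1>1$ has $j$th Chebyshev coefficient at most $2b\rho_1^{-j}$ in modulus \citep[Theorem 8.1]{trefethen}. For some $\rho_1>1$ depending only on $r$ and $d$, the product of $d$ such ellipses lies in $U_k'$. Applying the bound in each coordinate gives $\norm{Q_k[\alpha]}\le CB_k\rho_1^{-|\alpha|}$.

Fix $1<\rho<\rho_1$. Both $1/\pi(\alpha)$ and $\sup_\Theta\norm{\partial T_\alpha}$ grow at most polynomially in $|\alpha|$, and $\tilde Q_k-Q_k$ involves only indices with $|\alpha|\ge L$. Hence, for every value of $\alpha^{(k)}$,
\begin{equation}\label{eq:Qerr}
\sup_\Theta\big(\norm{\tilde Q_k-Q_k}+\norm{\partial\tilde Q_k-\partial Q_k}\big)\le CB_k\rho^{-L}.
\end{equation}
Define
\[
\mathcal E(\theta)=\sum_kp_k(\tilde H_k-H_k)(\theta)=\sum_kp_k\sum_{a,b}(\theta-c_k)_a(\theta-c_k)_b(\tilde Q_k-Q_k)_{ab}(\theta).
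\]
By \eqref{eq:Qerr}, the boundedness of $\Theta$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Ebound}
\norm{\mathcal E(\theta)}+\norm{\partial\mathcal E(\theta)}\le C\rho^{-L}\sum_kp_kB_k\norm{\theta-c_k}\le CB\lambda(\theta)\qquad(\theta\in\Theta).
\end{equation}
By \eqref{eq:sketch}, conditionally on the records, the $D$ summands of $\mathcal E(\theta)$ are independent and have mean zero for every $\theta$.

\emph{Step 2: the combined-data estimator.} Let $\bar\xi$ be the average of all $N$ elements $\xi_i^{(k)}$. Lemma~\ref{lem:moment} gives $\norm{\bar\xi}_*=O_p(N^{-1/2})$. By Lemma~\ref{lem:holo}, with probability tending to one, $\hat\theta^\cb=\theta(\bar\xi)$ is the unique root of $\sum_kp_k\hat\Psi_k$ in $\Theta$. Part (iii) of that lemma and \eqref{eq:cauchy} give
\begin{equation}\label{eq:cblin}
\hat\vartheta^\cb-\vartheta=M^{-1}\bar\chi+O_p(1/N).
\end{equation}

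\emph{Step 3: selection of the root.} The function $\lambda$ is 1-Lipschitz, and $\lambda(\theta^*)=o_p(1)$ by hypothesis. By \eqref{eq:Ebound}, $\tilde\Psi(\theta^*)=o_p(1)$ as well. The definition of the pilot then gives $\norm{\tilde\Psi(\check\theta)}+\lambda(\check\theta)=o_p(1)$, and so
\[
\kappa\norm{\check\theta-\theta^*}\le\norm{\Psi(\check\theta)}\le\norm{\tilde\Psi(\check\theta)}+CB\lambda(\check\theta)+\norm{\bar\xi}_*=o_p(1).
\]
Choose a deterministic sequence $\delta_N\to0$ so slowly that $\tilde\Psi(\theta^*)$, $\check\theta-\theta^*$ and $\hat\theta^\cb-\theta^*$ are all $o_p(\delta_N)$. Let $\mathcal B$ be the closed real ball of radius $\delta_N$ about $\theta^*$, and put $A=\sum_kp_kA_k$ and $G=\sum_kp_kG_k$. By \eqref{eq:Ebound} and Cauchy's estimates,
\begin{equation}\label{eq:jac}
\sup_{\mathcal B}\big(\norm{\partial\tilde\Psi+A}+\norm{\partial\tilde\Phi-G}\big)\le CB\{\lambda(\theta^*)+\delta_N\}+C\norm{\bar\xi}_*=o_p(1).
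\end{equation}
With probability tending to one, $\theta\mapsto\theta+A^{-1}\tilde\Psi(\theta)$ is therefore a $1/2$-contraction of $\mathcal B$ into itself. Thus $\tilde\Psi$ has exactly one root in $\mathcal B$, at distance at most $2\norm{\tilde\Psi(\theta^*)}/\kappa=o_p(\delta_N)$ from $\theta^*$. With probability tending to one this root is closer to $\check\theta$ than any point outside $\mathcal B$, and so it is $\hat\theta^\res$.

The contraction property now yields
\[
\norm{\hat\theta^\res-\hat\theta^\cb}\le\frac2\kappa\norm{\tilde\Psi(\hat\theta^\cb)}\le\frac2\kappa\norm{\mathcal E(\hat\theta^\cb)}.
\]
By \eqref{eq:jac}, $\tilde\Phi$ is $C$-Lipschitz on $\mathcal B$ with probability tending to one. On these events,
\begin{equation}\label{eq:reduce}
\norm{\hat\vartheta^\res-\hat\vartheta^\cb}\le C\norm{\mathcal E(\hat\theta^\cb)}.
\end{equation}

\emph{Step 4: the rate.} The point $\hat\theta^\cb$ is a function of the records alone. Step 1 therefore gives
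\begin{align*}
\E\big[\norm{\mathcal E(\hat\theta^\cb)}^2\mid\text{records}\big]
&\le C\rho^{-2L}\sum_kp_k^2B_k^2\norm{\hat\theta^\cb-c_k}^4\\
&\le C\rho^{-2L}\Big(B^2\norm{\hat\theta^\cb-\theta^*}^4+\sum_kp_k^2B_k^2\norm{c_k-\theta^*}^4\Big).
\end{align*}
The first term in parentheses is $O_p(N^{-2})$. By the Cauchy--Schwarz inequality, the second has expectation at most $C\sum_kp_k^2h_k^4$. The conditional Markov inequality and \eqref{eq:reduce} prove \eqref{eq:resrate}.

\emph{Step 5: the three cases.} Under Condition~\ref{cond:stable}, the minimizing property of $c_k$ gives
\[
\kappa\norm{c_k-\theta^*}\le\norm{\Psi_k(c_k)}\le\norm{\hat\Psi_k(\theta^*)}+\norm{\hat f_k-\bar f_k}_*\le2\norm{\hat f_k-\bar f_k}_*.
\]
By Lemma~\ref{lem:moment}, $h_k\le Cn_k^{-1/2}$ for every $n_k\ge1$. Hence $\sum_kp_kh_k^2\le CD/N$ and $\sum_kp_k^2h_k^4\le CD/N^2$. In cases (a) and (b) the hypothesis of \eqref{eq:resrate} holds, and the bound is $O_p(\rho^{-L}\sqrt D/N)=o_p(N^{-1/2})$.

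In case (c), $h_k\le2\sqrt d$, so the hypothesis again holds. Since $\sum_kp_k^2\le\max_kn_k/N\le\rho^L/N$, the bound is $O_p(\rho^{-L/2}N^{-1/2})=o_p(N^{-1/2})$. In all three cases, \eqref{eq:benchmark} follows from \eqref{eq:cblin}.

\emph{Step 6: the variance.} By \eqref{eq:jac}, $\tilde M-M=o_p(1)$. The function $\sum_kp_k\hat\Omega_k$ is $CB$-Lipschitz on $\Theta$. Together with \eqref{eq:Ebound}, this gives
\[
\tilde\Omega(\hat\theta^\res)=\sum_kp_k\hat\Omega_k(\theta^*)+o_p(1).
\]
If all $n_k\ge2$, the sum has mean $\Omega$, and its entries have variance at most $C\sum_kp_k^2/n_k=C/N$. Hence $\hat V^\res-V=o_p(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:jack}}

We drop the site index. Substitute the maps of Lemma~\ref{lem:holo} into \eqref{eq:JK} to obtain $J(x)$, $K(x)$ and $M(x)$, and put $v(x)=M(x)(\theta_\s(x),\tau(x))$. It suffices to treat one entry $\Gamma(x)$ of $(J(x),K(x),v(x))$. We write $t$ and $t(S)$ for the corresponding entries of the summary and of its plug-in estimate.

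The function $\Gamma$ is holomorphic and bounded by a constant $b$ on $\{\norm x_*<R\}$, and $\Gamma(0)=t$. We take $C_1\ge\max(1,b)$, so that $n\ge b$. Let $\bar\xi_S$ be the average of $\xi_i$ over $i\in S$. By Lemma~\ref{lem:holo}, $t(S)=\Gamma(\bar\xi_S)$ whenever $\norm{\bar\xi_S}_*\le R/2$, because clipping is then inactive. In all cases, $|t(S)|\le n$. Define $\epsilon(S)$ by
\begin{equation}\label{eq:split}
t(S)=t+\sum_{j=1}^q\Gamma_j(\bar\xi_S,\dots,\bar\xi_S)+\epsilon(S).
\end{equation}

\emph{Step 1: the weights.} The $\omega_l$ are the Lagrange basis polynomials for the nodes $1/m_l$, evaluated at zero. Therefore
\begin{equation}\label{eq:exact}
\sum_l\omega_lP(1/m_l)=P(0)\qquad\text{for every polynomial $P$ of degree at most $q-1$.}
\end{equation}
Let $\Delta=\lfloor n/(2q)\rfloor$, so that $\Delta\ge n/(4q)$ and $n/2\le m_l\le n$. Then
\begin{equation}\label{eq:wsum}
\sum_l|\omega_l|=\sum_l\frac{(m_l/\Delta)^{q-1}}{l!\,(q-1-l)!}\le\frac{(8q)^{q-1}}{(q-1)!}\le(8\ee)^q.
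\end{equation}

\emph{Step 2: the polynomial terms.} Write $(m)_\nu=m(m-1)\cdots(m-\nu+1)$. A uniformly drawn subset of size $m$ contains $\nu$ given indices with probability $(m)_\nu/(n)_\nu$. Hence, for $1\le j\le q$,
\[
\binom nm^{-1}\sum_{|S|=m}\Gamma_j(\bar\xi_S,\dots,\bar\xi_S)=\sum_{i_1,\dots,i_j=1}^n\frac{(m)_\nu}{m^j}\,\frac{\Gamma_j(\xi_{i_1},\dots,\xi_{i_j})}{(n)_\nu},
\]
where $\nu$ is the number of distinct values among $i_1,\dots,i_j$. The factor $(m)_\nu/m^j$ is a polynomial in $1/m$ of degree at most $j-1$. Its constant term is $1$ if $\nu=j$ and $0$ otherwise. By \eqref{eq:exact}, the jackknife turns the $j$th term of \eqref{eq:split} exactly into
\[
\mathcal U_j=\binom nj^{-1}\sum_{i_1<\dots<i_j}\Gamma_j(\xi_{i_1},\dots,\xi_{i_j}),
\]
in which the weights no longer appear. It also preserves the constant $t$.

The term $\mathcal U_1$ is the average of $\iota(Z_i)=\Gamma_1(\xi_i)$. By multilinearity and $\E\xi_i=0$, the summands of $\mathcal U_j$ have mean zero and are mutually orthogonal. Using \eqref{eq:cauchy}, $\E\norm{\xi_1}_*^2\le C$ and $\binom nj\ge(n/j)^j$, we find $\norm{\mathcal U_j}_{L^2}\le b(C_1j/n)^{j/2}$ for $C_1$ large enough. Put $u=\sum_{j=2}^q\mathcal U_j$. Then $\E u=0$, and since $C_1q/n\le1/4$,
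\[
\norm u_{L^2}\le\frac{bC_1}n\sum_{j\ge2}j\,2^{-(j-2)}\le\frac Cn.
\]

\emph{Step 3: the remainder.} Let $y=2\norm{\bar\xi_S}_*/R$. If $y\le1$, then \eqref{eq:cauchy} gives
\[
|\epsilon(S)|\le b\sum_{j>q}(y/2)^j\le by^q.
\]
If $y>1$, then
\[
|\epsilon(S)|\le n+b\sum_{j=0}^q(y/2)^j\le(n+2b)y^q.
\]
Thus $|\epsilon(S)|\le3ny^q$ in both cases. For $|S|\ge n/2$ we have $2q\le|S|$, so Lemma~\ref{lem:moment} with $p=2q$ gives $\norm{\epsilon(S)}_{L^2}\le3n(Cq/n)^{q/2}$, where $C$ does not depend on $C_1$. Let $\varepsilon$ be the result of applying \eqref{eq:jack} to $\epsilon(S)$. Minkowski's inequality and \eqref{eq:wsum} give
\[
\norm\varepsilon_{L^2}\le3n(8\ee)^q(Cq/n)^{q/2}\le3n(C_1q/n)^{q/2},
\]
once $C_1\ge(8\ee)^2C$. \qed

\subsection{Proof of Theorem~\ref{thm:unr}}

If $D\le\sqrt N$, then $D/N\le N^{-1/2}$. Otherwise \eqref{eq:logD} gives $D/N\le2/(C_0\log N)$. Hence $D/N\to0$.

\emph{Step 1: summing the local errors.} We have $q_k\le1+\log n_k+n_k/C_0$ and $n_k\ge C_0\log2$. For $C_0$ large enough, it follows that $C_1q_k/n_k\le\ee^{-4}$ for all $k$. Lemma~\ref{lem:jack} applies and gives
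\[
\norm{\varepsilon_k}_{L^2}\le Cn_k\ee^{-2q_k}\le\frac C{n_kD^2}.
\]
The terms $u_k$ are independent and centered. Hence, for any uniformly bounded deterministic linear maps $\ell_k$,
\begin{equation}\label{eq:sum}
\Big\lVert\sum_kp_k\ell_k(u_k+\varepsilon_k)\Big\rVert_{L^2}\le C\Big(\sum_k\frac{p_k^2}{n_k^2}\Big)^{1/2}+C\sum_k\frac{p_k}{n_kD^2}\le\frac{C\sqrt D}N.
\end{equation}
The linear terms of Lemma~\ref{lem:jack}, weighted by $p_k$, form an average of $N$ independent centered variables with bounded variances. Since $D\le N$, we obtain $\hat M-M=O_p(N^{-1/2})$. Thus $\hat M$ is invertible with probability tending to one, and $\hat M^{-1}-M^{-1}=O_p(N^{-1/2})$.

\emph{Step 2: the point estimator.} The last block column of $\hat M_k$ is $(0,I)^\top$, so $\hat M_k(\vartheta_k-\vartheta)=(0,\tau_k-\tau)$. These vectors have $p_k$-weighted sum zero. Consequently,
\begin{equation}\label{eq:ident}
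\hat\vartheta^\unr-\vartheta=\hat M^{-1}\sum_kp_k(\hat v_k-\hat M_k\vartheta_k).
\end{equation}
The summand $\hat v_k-\hat M_k\vartheta_k$ equals $\ell_k(\hat t_k-t_k)$ for a uniformly bounded deterministic linear map $\ell_k$. Its influence function $\ell_k(\iota_k(z))$ is the derivative at zero of
\[
x\mapsto M(x)\{(\theta_\s(x),\tau(x))-\vartheta_k\}
\]
in the direction $f_k(z,\cdot)-\bar f_k$. The factor in braces vanishes at zero. By Lemma~\ref{lem:holo}(iii), the derivative is therefore $M_k(a_\s,\phi-\tau_k+G_ka)$, where $a=A_k^{-1}\psi$ and the scores are evaluated at $(z,\theta_k)$.

Dropping $k$, the equation $Aa=\psi$ gives $a_\un=A_{\un\un}^{-1}(\psi_\un-A_{\un\s}a_\s)$, and hence
\[
Ja_\s=\psi_\s-A_{\s\un}A_{\un\un}^{-1}\psi_\un,\qquad Ga-Ka_\s=G_\un A_{\un\un}^{-1}\psi_\un.
\]
Since $\Psi_k(\theta_k)=0$, this shows that $\ell_k(\iota_k)=\chi_k$. By \eqref{eq:sum}, the sum in \eqref{eq:ident} is $\bar\chi+O_p(\sqrt D/N)$. As $\bar\chi=O_p(N^{-1/2})$, Step 1 gives the stated expansion.

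\emph{Step 3: the variance.} Increase $C_0$ so that all entries of $\Omega_k$ lie in $[-n_k,n_k]$. Clipping then cannot increase the entrywise error of $\hat\Omega_k$. Let $\bar\xi_k=\hat f_k-\bar f_k$.

On the event $\norm{\bar\xi_k}_*\le R/2$, Lemma~\ref{lem:holo} and Cauchy's estimates show that the vector \eqref{eq:chi} and its plug-in version are both bounded by $CF_k(z)$ and differ by at most $CF_k(z)\norm{\bar\xi_k}_*$. Their sample covariances thus differ by at most $C\norm{\bar\xi_k}_*\,n_k^{-1}\sum_iF_k(Z_i^{(k)})^2$, which has expectation at most $Cn_k^{-1/2}$. The sample covariance of \eqref{eq:chi} itself is within $Cn_k^{-1/2}$ of $\Omega_k$ in $L^2$.

The complementary event has probability at most $Cn_k^{-2}$, by Lemma~\ref{lem:moment} with $p=4$. On it, the error is at most $Cn_k$. Altogether $\E\norm{\hat\Omega_k-\Omega_k}\le Cn_k^{-1/2}$, and
\[
\E\Big\lVert\sum_kp_k\hat\Omega_k-\Omega\Big\rVert\le\frac CN\sum_k\sqrt{n_k}\le C\sqrt{D/N}.
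\]
Together with Step 1, this gives $\hat V^\unr-V=O_p(\sqrt{D/N})$. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:analytic}}

Both proofs use the following argument. Suppose that a record takes finitely many values, with probabilities that are affine in a scalar site parameter. Suppose also that $\tau_k$ is a function of this parameter with values in an interval of length $2a$. Let $\Pi_0$ and $\Pi_1$ be priors on the parameter with the same first $n$ moments, under which the means $\bar\tau_0$ and $\bar\tau_1$ of $\tau_k$ differ by at least $\delta>0$.

Draw the $D$ site parameters independently from $\Pi_i$. The probability of any sample of $n$ records is a polynomial of degree at most $n$ in the parameter. The law of all the records, and hence of any estimator $\hat\tau$, is therefore the same for $i=0$ and $i=1$. The two events $\{|\hat\tau-\bar\tau_i|<\delta/2\}$ are disjoint, so one of them has probability at most $1/2$. For that $i$, Chebyshev's inequality gives $\pr(|\tau-\bar\tau_i|>\delta/4)\le16a^2/(D\delta^2)$. A supremum over parameters is at least the prior average, so
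\begin{equation}\label{eq:fuzzy}
\sup\pr\big(|\hat\tau-\tau|\ge\delta/4\big)\ge\frac12-\frac{16a^2}{D\delta^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In model \eqref{eq:hard}, the four values of $(W,Y)$ have probabilities $1/4$, $e_k-1/4$, $(1-e_k)/2$ and $(1-e_k)/2$, which are affine in $e_k$. The effect $\tau_k=1/(4e_k)-1/2$ ranges over an interval of length $3/8$, so we may take $a=3/16$.

Let $\nu=n+1$. For $0\le j\le\nu$, place mass $2^{-n}\binom\nu j$ at the point $(\nu+j)/(3\nu)$. Assign this mass to $\Pi_0$ if $j$ is even and to $\Pi_1$ if $j$ is odd. Both are probability measures on $[1/3,2/3]$. Their first $n$ moments agree, because a finite difference of order $\nu$ annihilates polynomials of degree at most $n$. Moreover,
\begin{align*}
\bar\tau_0-\bar\tau_1&=\frac{3\nu}4\,2^{-n}\sum_{j=0}^\nu\binom\nu j\frac{(-1)^j}{\nu+j}
=\frac{3\nu}4\,2^{-n}\int_0^1t^{\nu-1}(1-t)^\nu\,dt\\
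&=\frac34\,2^{-n}\binom{2\nu}\nu^{-1}\ge\frac3{16}\,8^{-n}.
\end{align*}
Taking $\delta=(3/16)8^{-n}$ in \eqref{eq:fuzzy} proves the inequality. If $n\le(\log D)/5$, then $64^n/D\to0$, because $\log64<5$. The right-hand side then tends to $1/2$, while $\sqrt N\,8^{-n}\ge(D/64^n)^{1/2}\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
Let $E_n$ be the uniform distance on $[1/3,2/3]$ from $g$ to the polynomials of degree at most $n$. If $E_n>0$, the Hahn--Banach and Riesz theorems provide a signed measure of total variation one that annihilates these polynomials and integrates $g$ to $E_n$. Twice its positive and negative parts are priors with the same first $n$ moments, and the means of $g$ under them differ by $\delta=2E_n$.

Suppose that $\sqrt DE_n\to\infty$ along a subsequence. By \eqref{eq:fuzzy}, the worst-case probability of an error of at least $E_n/2$ is then at least $1/2-o(1)$. Since $\sqrt NE_n\to\infty$ along that subsequence, this contradicts uniform $\sqrt N$-consistency. Hence $E_n=O(\ee^{-cn/2})$. By Bernstein's converse theorem, a function whose best polynomial approximation errors on an interval decay geometrically extends holomorphically to a neighborhood of that interval \citep[Theorem 8.3]{trefethen}.
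\end{proof}

\end{document}
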